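# When Robustness Reduces to Regularization: Rigidity for Smooth Norms, Expressive Networks for ℓ∞

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial risk of a linear classifier equals a regularized risk computed from its clean outputs. Robin, Pinot and Chaleyre's recent work shows that no such identity holds across all two-layer networks. We determine which individual models admit one, with no assumption on the architecture or on the form of the regularizer. The answer depends on the attack norm.

If the norm is smooth, an identity at a single radius forces a binary ReLU network of any depth to depend on one linear feature. This rigidity characterizes smooth norms. For approximate identities, we find the sharp dimension-free stability rate in every norm.

For $\ell_\infty$ the conclusion is reversed. We construct nonlinear networks, deep or two-layer, whose adversarial risk has the same closed form as in the linear case. On any $n$ points, they match the robust accuracy of every classifier whose attacker may also overwrite $O(\log n)$ coordinates, and this order is optimal.

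## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) replaces the risk $\mathcal R(\mathcal D;f)=\mathbb E_{\mathcal D}[\ell(y,f(x))]$ of a model $f$ by

$$\mathcal R_\delta(\mathcal D;f)=\mathbb E_{\mathcal D}[\mathcal L_\delta(x,y)],\qquad \mathcal L_\delta(x,y)=\max_{\|\tau\|\le\delta}\ell(y,f(x+\tau)).$$

The inner maximum accounts for most of the training cost, and in practice it is only approximated.

**The linear identity and its known limits.** For a linear model and a margin loss $L$, the maximum is explicit:

$$\mathcal R_\delta(\mathcal D;\langle w,\cdot\rangle)=\mathbb E_{\mathcal D}\big[L(y\langle w,x\rangle-\delta\|w\|_*)\big].\tag{1}$$

Identities of this kind (Xu et al., 2009; Ribeiro et al., 2023) remove the attack from training. Known extensions to nonlinear models give something up. They retain a costly dependence on the data (Roth et al., 2020; Bungert et al., 2023), hold asymptotically for Gaussian inputs (Hassani and Javanmard, 2024), or move the attack to a feature space (see the discussion in Yadav et al., 2026).

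Robin et al. (2026) proved that no data-independent or loss-modulated regularizer reproduces $\mathcal R_\delta$ on the full parameter space of two-layer networks. They argued, with experiments on Wide-ResNets, that richer models should not admit a rewriting either.

**Which models admit a rewriting?** An impossibility on a full parameter space needs only a few bad parameters. It leaves room for a rewriting that holds at trained weights, on a constrained architecture, or approximately. To decide whether (1) has a useful nonlinear extension, one has to examine models one at a time.

**Our contributions.** We allow any regularizer that depends on the weights and on the joint law of clean outputs and labels.

1. *Smooth norms are rigid.* A rewriting at one radius forces a binary ReLU network to be a function of one linear feature. This holds if and only if the norm is smooth. We also describe the possibilities for arbitrary continuous models (Theorem 3.1).
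2. *Rigidity is stable.* Suppose a binary model has no global extremum and has a rewriting accurate within a factor $1+\varepsilon$ in the radius. In $\ell_2$, its robust radius on data of diameter $D$ exceeds that of a linear classifier by only $O(D\sqrt\varepsilon)$, at radii up to $D$. We obtain the sharp rate for every norm (Theorem 3.2).
3. *Gradient information does not help.* For $K$ classes and $\ell_2$ attacks, a ReLU network with a rewriting at all small radii uses at most $K-1$ linear features. This holds even if the regularizer sees the input Jacobian (Theorem 3.3).
4. *For $\ell_\infty$, identity (1) extends to expressive networks* (Proposition 4.1 and Theorem 4.2). Among real-analytic binary models without a global extremum, our construction gives all solutions (Theorem 4.4).

**Earlier ideas that we use.** Leino (2023) showed that corners of a piecewise linear decision boundary prevent tight Lipschitz certification in $\ell_2$. This is the closest precursor of Section 3, and concerns one specific regularizer. Passing from growing balls to half-spaces is Busemann's classical argument. Rigidity is also known for submetries and for the eikonal equation (Berestovskii and Guijarro, 2000; Caffarelli and Crandall, 2010). Theorem 3.1 starts from less: one radius, an unknown regularizer, and continuity alone.

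Section 4 uses topical functions and their max–min representation (Crandall and Tartar, 1980; Rubinov and Singer, 2001), which are close to the monotone networks of Sill (1997). Lipschitz networks can fit separated data with a certified margin (Anil et al., 2019; Zhang et al., 2022), but their margin formula is in general only an upper bound on $\mathcal R_\delta$.

**Notations.** $B(x,r)$ is the closed ball of the attack norm on $\mathbb R^d$, and $\|\cdot\|_*$ is the dual norm. A norm is *smooth* if it is differentiable away from $0$, or equivalently if its dual is strictly convex. ReLU networks may have biases and any depth. They are *piecewise affine*: continuous, and affine on each cell of a finite hyperplane arrangement.

## 2 Preliminaries

A *binary model* is a continuous $f:\mathbb R^d\to\mathbb R$, with labels $y=\pm1$ and loss $L(yf(x))$, where $L$ is continuous and strictly decreasing. It is *unsaturated* if it attains neither its supremum nor its infimum, for instance if it is unbounded in both directions. A $K$-class model takes values in $\mathbb R^K$ and uses the cross-entropy $\ell(y,z)=-z_y+\log\sum_je^{z_j}$.

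**Definition 2.1.** A model $f$ is *reducible at radius $\delta$ with tolerance $\varepsilon\ge0$* if there is a functional $\Omega$ such that every finitely supported $\mathcal D$ satisfies

$$\mathcal R_\delta(\mathcal D;f)\le\mathcal R(\mathcal D;f)+\Omega(f_\#\mathcal D)\le\mathcal R_{(1+\varepsilon)\delta}(\mathcal D;f).$$

Here $f_\#\mathcal D$ is the law of $(f(x),y)$. When no tolerance is named, $\varepsilon=0$.

Since $\Omega$ is chosen after $f$, it may depend on the weights in any way. The definition therefore covers (1) and the three families of regularizers studied by Robin et al. (2026). They also allow a distribution-dependent affine rescaling, which adds nothing for families containing the linear models (Appendix A.1).

**Reduction to level sets.** Write $\kappa=1+\varepsilon$, and consider the property

$$f(x)=f(x')\ \Longrightarrow\ f(B(x,r))\subseteq f(B(x',\kappa r)).\tag{$P_r$}$$

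**Lemma 2.2 (Transfer).** *A binary model is reducible at radius $\delta$ with tolerance $\varepsilon$ if and only if $(P_\delta)$ holds. Moreover, $(P_r)$ and $(P_s)$ imply $(P_{r+s})$.*

A rewriting at one small radius thus constrains the model at arbitrarily large scales. The next lemma turns this into a constraint on its decision regions.

**Lemma 2.3 (Inflation).** *Suppose that $f$ satisfies $(P_{R/\kappa})$ and $(P_{R/\kappa^2})$ and does not attain its supremum. If $z$ maximizes $f$ on $B(x,R)$, then*

$$f\ge f(x)\quad\text{on } B(z,R/\kappa^2).$$

*The symmetric statement holds for minimizers if $f$ does not attain its infimum.*

A first consequence is that, in every norm, the margin shift in (1) is essentially the only possible rewriting.

**Proposition 2.4 (Normal form).** *An unsaturated binary model is reducible at all small radii if and only if $f=\psi\circ h$, where $\psi:\mathbb R\to\mathbb R$ is continuous and strictly increasing and*

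$$h(B(x,r))=[h(x)-r,\ h(x)+r]\qquad\text{for all }x\text{ and }r.$$

These three statements are proved in Appendix A.1.

## 3 Ruling out nonlinear models under smooth norms

### 3.1 Exact rewritings at one radius

**Theorem 3.1.** *Let the norm be smooth, and let $f$ be a binary model that is reducible at some radius $\delta>0$.*

- *(a) If $f$ is unsaturated, then $f(x)=\psi(\langle w,x\rangle)$ with $\psi$ nondecreasing.*
- *(b) If $f$ attains its infimum, on the set $C$, but not its supremum, then all its sublevel sets are convex. The sets $C+B(0,k\delta)$, $k\in\mathbb N$, are among them. The opposite case is symmetric.*
- *(c) If $f$ attains both, then there is $R$ such that $f$ takes all its values on every ball of radius $R$.*
- *(d) If $f$ is piecewise affine, then in every case $f(x)=\psi(\langle w,x\rangle)$ for some $w$ and $\psi$.*

*Conversely, for every non-smooth norm, some unsaturated two-layer ReLU network is reducible at all radii and is not a function of one linear feature.*

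Cases (b) and (c) do occur, for $\|x\|-1$ and $\sin\langle w,x\rangle$ respectively.

*Proof sketch.* If the supremum is not attained, each $x$ lies in arbitrarily large balls on which $f\ge f(x)$. Smooth balls flatten into half-spaces as they grow, so the sublevel sets are convex. If the infimum is not attained either, their complements are convex too, and they are half-spaces. The full proof is in Appendix A.2.

### 3.2 Approximate rewritings

How far an approximate rewriting can escape linearity is measured by

$$\omega(\varepsilon)=\max\big\{\|p-q\|_*:\ \|p\|_*\le1,\ \|q\|_*\le1,\ \|p+q\|_*\ge2-2\varepsilon\big\}.$$

This is the inverse of the modulus of convexity of the dual norm. For $\ell_2$, we have $\omega(\varepsilon)\le\sqrt{8\varepsilon}$. For $\ell_p$ with $1<p<\infty$ and $d\ge2$, it is of order $\varepsilon^{\min(1/2,\,1-1/p)}$, with constants depending only on $p$ (Hanner, 1956). For $\ell_1$ and $\ell_\infty$ with $d\ge2$, it equals $2$ even at $\varepsilon=0$.

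**Theorem 3.2.** *Fix any norm. Let $f$ be an unsaturated binary model that is reducible with tolerance $\varepsilon>0$ at all small radii. Let $S\subset\mathbb R^d$ have diameter at most $D$, and let $\delta>0$. Then there is $g(x)=\langle w,x\rangle+b$ with $\|w\|_*=1$ such that, for all $x\in S$ and $y=\pm1$,*

$$yf>0\text{ on }B(x,\delta)\quad\Longrightarrow\quad y\,g(x)\ \ge\ \delta-4(D+2\delta)\,\omega(\varepsilon).$$

*The rate is sharp up to an absolute constant for every norm with $d\ge2$. For $\varepsilon\le1/4$, there are three labeled points of diameter at most $4$ that no affine function separates, and an unsaturated two-layer ReLU network that classifies them robustly at every radius below $\omega(\varepsilon)/16$. This network is reducible with tolerance $4\varepsilon$ at all radii.*

The quantity $yg(x)$ is the robust radius of the linear classifier $g$ at $x$ whenever it is positive. So $g$ protects every point that $f$ protects, at a slightly smaller radius. In $\ell_2$, a model that is $\delta$-robust on linearly inseparable data must have tolerance at least $\delta^2/\big(128(D+2\delta)^2\big)$, in any dimension.

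*Proof sketch.* At a point of the decision boundary, Lemma 2.3 places a large ball in each class. The two balls almost touch, and the boundary must pass between them. Their radius is chosen to balance the gap between them against their curvature. See Appendix A.3.

### 3.3 Several classes and gradient-dependent regularizers

For ReLU networks we can let the regularizer depend also on the linear cell containing $x$. It then has access to the activation pattern and to every input derivative, which covers gradient and Jacobian penalties. The argument is local, so it applies to bounded domains such as $(0,1)^d$. In this subsection, logits are normalized to sum to zero, which does not change the predicted probabilities.

**Theorem 3.3.** *Let $f$ be a piecewise affine $K$-class model, and let $\mathcal X$ be open and convex. Assume that the norm is Euclidean, or that $K=2$ and the norm is smooth. Suppose that, for every open cell $C$, every label $y$ and all small $\delta$, the loss $\mathcal L_\delta(x,y)$ is a function of $f(x)$ on $\{x\in C:B(x,\delta)\subset\mathcal X\}$. Then*

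$$f(x)=F(Wx)\quad\text{on }\mathcal X$$

*for some map $F$ and some $W\in\mathbb R^{(K-1)\times d}$.*

The number $K-1$ is optimal, since $F(Wx)$ is reducible whenever $F$ is injective. A CIFAR-10 Wide-ResNet in evaluation mode is piecewise affine. Whatever its weights, it can have such an $\ell_2$ rewriting only if it depends on at most nine linear features of the image. The proof is in Appendix A.4.

## 4 Constructing nonlinear models under the ℓ∞ norm

From now on the norm is $\ell_\infty$. Growing cubes can converge to orthants rather than half-spaces, and this leaves much more freedom.

### 4.1 Networks with a closed-form adversarial risk

A function $T:\mathbb R^q\to\mathbb R$ is *topical* if it is nondecreasing in each coordinate and $T(x+t\mathbf 1)=T(x)+t$. Maxima, minima, log-sum-exp, and convex combinations with a bias are topical. So is any network built from such units, including networks with max-pooling and averaged skip connections.

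A *pattern* consists of a sign vector $u\in\{\pm1\}^d$ and a partition of the coordinates into nonempty blocks $I_1,\dots,I_m$. An *oriented network* is a model

$$f(x)=Wh(x),\qquad h_j(x)=T_j\big((u_ix_i)_{i\in I_j}\big),$$

where each $T_j$ is topical and $W$ is any matrix with $m$ columns.

**Proposition 4.1.** *An oriented network satisfies $h(B(x,\delta))=h(x)+[-\delta,\delta]^m$. Hence, for all weights, radii and distributions,*

$$\mathcal R_\delta(\mathcal D;f)=\mathbb E_{\mathcal D}\Big[\max_{s\in\{\pm1\}^m}\ell\big(y,f(x)+\delta Ws\big)\Big].$$

*For a binary model $f=\lambda h$ with $m=1$,*

$$\mathcal R_\delta(\mathcal D;f)=\mathbb E_{\mathcal D}\big[L(yf(x)-\delta|\lambda|)\big].$$

*Proof.* Topicality gives $|h_j(x+\tau)-h_j(x)|\le\|\tau\|_\infty$. Taking $\tau_i=t_ju_i$ on $I_j$ shifts each $h_j$ by exactly $t_j$. The cross-entropy is convex, so its maximum over the cube is attained at a vertex. ∎

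Attacking the input is therefore the same as attacking the last layer's features. Below we take $2^m<2K$, so the exact adversarial loss costs one forward pass and fewer than $2K$ evaluations of $\ell$.

The derivative of $\mathcal L_\delta(x,y)$ at $\delta=0$ is $\|W^\top\partial_z\ell(y,f(x))\|_1$. This is a loss-modulated regularizer, of the type (C3) that Robin et al. (2026) exclude for unconstrained two-layer networks.

### 4.2 Expressivity

Monotonicity looks like a severe restriction. We show that it costs little once the pattern is random. A *$(\delta,k)$-attack* moves each coordinate by at most $\delta$, and then overwrites up to $k$ coordinates arbitrarily.

**Theorem 4.2.** *Let $S\subset\mathbb R^d$ be a union of $n\ge2$ sets of diameter at most $\gamma$, and let $H:\mathbb R^d\to\{1,\dots,K\}$ be any classifier. Put*

$$m=\lceil\log_2K\rceil,\qquad k=\lceil m\ln(mn^2)\rceil,$$

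*and assume $d\ge k$. Draw the sign and the block of each coordinate uniformly and independently. With probability at least $1/2$, some oriented network $f$ with this pattern has the following property. For all $x\in S$ and all $y$,*

$$H\text{ predicts }y\text{ under every }(\delta+\gamma,k)\text{-attack on }x\quad\Longrightarrow\quad f\text{ predicts }y\text{ on all of }B(x,\delta).$$

*Each $T_j$ can be taken to be a maximum of at most $n$ minima. Alternatively, $f$ can be taken to be a two-layer ReLU network.*

For a dataset of $n$ points, take $\gamma=0$. With $n=50{,}000$ and $K=10$, the theorem gives $k=93$, independently of $d$. For a distribution, take $S$ to be its support, so that $k$ is controlled by the metric entropy of the support.

*Proof sketch.* Two points that $H$ protects with different labels are far apart in more than $2k$ coordinates. A random pattern is very likely to orient one of these correctly in each block. One such coordinate per pair is enough for a max–min formula. A ridge decomposition then replaces this formula by a two-layer network that is still exactly topical. See Appendix A.5.

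The logarithmic number of coordinates cannot be avoided by choosing a different ReLU architecture.

**Proposition 4.3.** *For every $k\ge0$ and $d\ge2k+1$, there is a binary dataset of $4^{k+1}+2$ points with the following properties. Some classifier withstands all $(\delta,k)$-attacks on it. Every binary ReLU network that is reducible at some radius misclassifies one of its points, even without an attack.*

**Training is convex.** In the binary case with $u$ fixed, minimizing the empirical adversarial risk over all $f=\lambda h$ with $\lambda\ge0$ amounts to solving

$$\min_{v\in\mathbb R^n,\ \lambda\ge0}\ \sum_{a=1}^nL(y_av_a-\delta\lambda)\qquad\text{subject to}\quad v_a-v_b\le\lambda\max_iu_i(x_a-x_b)_i\quad\text{for all }a,b.$$

Indeed, the values $v_a=f(x_a)$ of such a network satisfy the constraints. Conversely, any feasible point is interpolated by $f(x)=\max_a[v_a+\lambda\min_iu_i(x-x_a)_i]$. For convex $L$ this is a convex program in $n+1$ variables, and no attack is ever computed.

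### 4.3 A converse

**Theorem 4.4.** *An unsaturated binary model is reducible in $\ell_\infty$ at all small radii if and only if $f=\psi\circ h$, where $\psi$ is continuous and strictly increasing and each $a\in\mathbb R^d$ has sign vectors $u,v$ with*

$$\min_iu_i(x_i-a_i)\ \le\ h(x)-h(a)\ \le\ \max_iv_i(x_i-a_i)\qquad\text{for all }x.\tag{2}$$

*If such an $f$ is real-analytic, then $h$ is an oriented network with $m=1$.*

The second statement covers networks with tanh, softplus, GELU or softmax attention. Without analyticity, the signs can vary with $a$. An example is the four-neuron XOR network $\frac12(|x_1+x_2|-|x_1-x_2|)$, whose adversarial loss is exactly $L(yf(x)-\delta)$. Proposition 4.3 and Theorem 4.4 are proved in Appendix A.6.

## 5 Scope and remaining questions

Whether the linear identity extends to nonlinear ReLU networks is decided by the corners of the attack ball. Under $\ell_2$, no constraint on the weights gives an exact rewriting with more features than a linear model. Under $\ell_\infty$, a suitable constraint gives one while retaining nearly optimal robust accuracy, in the sense of Theorem 4.2.

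**Limits of the negative results.** Theorems 3.1 and 3.2 require the rewriting to hold for all distributions on $\mathbb R^d$. They do not exclude approximations tailored to one distribution. Stability for $K\ge3$, and classification for $K\ge3$ under non-Euclidean norms, remain open.

**Limits of the positive results.** Theorem 4.2 concerns representation. Its max–min networks have $O(nd)$ parameters, but we give no width bound for the two-layer version. We have not run experiments, and do not know whether small oriented networks trained by gradient descent generalize well on images.

## A Proofs

### A.1 Proofs for Section 2

**Affine rescalings.** Let $d\ge2$, and let the family $(f_\theta)$ contain all linear models, with $f_{\theta_0}=0$. Suppose that, for each $\mathcal D$, the gap $\mathcal R_\delta-\mathcal R$ is a positive affine function of $\Omega(\theta,(f_\theta)_\#\mathcal D)$, with coefficients independent of $\theta$. The gap vanishes at $\theta_0$. On the Dirac mass at $(x,y)$ it therefore equals

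$$\lambda(x,y)\big[\Omega(\theta,f_\theta(x),y)-\Omega(\theta_0,0,y)\big].$$

Given $x$ and $x'$, choose a linear model with nonconstant predicted probabilities and the same output at both points. Its two gaps are equal and positive, so $\lambda(x,y)=\lambda(x',y)$. Hence every $f_\theta$ is reducible.

**Proof of Lemma 2.2.** Suppose $f$ is reducible and $f(x)=f(x')$. Dirac masses give $\mathcal L_\delta(x,y)\le\mathcal L_{\kappa\delta}(x',y)$ for both labels. We have

$$\mathcal L_\delta(x,+1)=L\Big(\min_{B(x,\delta)}f\Big),\qquad\mathcal L_\delta(x,-1)=L\Big(-\max_{B(x,\delta)}f\Big).$$

Since $L$ is strictly decreasing and the image of a ball is an interval, $(P_\delta)$ follows.

Conversely, assume $(P_\delta)$ and put $\Psi(t,y)=\sup_{f(x)=t}\mathcal L_\delta(x,y)$. Then $\mathcal L_\delta(x,y)\le\Psi(f(x),y)\le\mathcal L_{\kappa\delta}(x,y)$, so $\Omega=\mathbb E[\Psi(f(x),y)-L(yf(x))]$ works.

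For additivity, let $f(x)=f(x')$ and $z\in B(x,r+s)$. Choose $x_1\in B(x,r)$ with $z\in B(x_1,s)$. By $(P_r)$, some $x_1'\in B(x',\kappa r)$ has $f(x_1')=f(x_1)$. By $(P_s)$, the value $f(z)$ is taken on $B(x_1',\kappa s)\subseteq B(x',\kappa(r+s))$. ∎

**Proof of Lemma 2.3.** Put $t=f(z)\ge f(x)$. The open set $\{f>t\}$ is nonempty and is not all of $\mathbb R^d$. It therefore has a boundary point $z'$, and $f(z')=t$.

Suppose $f$ takes a value below $f(x)$ on $B(z,R/\kappa^2)$. By $(P_{R/\kappa^2})$, we have $f(z'+\tau)<f(x)$ for some $\|\tau\|\le R/\kappa$. By continuity, some $z''$ near $z'$ satisfies

$$f(z'')>t\qquad\text{and}\qquad f(z''+\tau)<f(x).$$

The segment from $z''$ to $z''+\tau$ contains a point $x'$ with $f(x')=f(x)$, and $z''\in B(x',R/\kappa)$. By $(P_{R/\kappa})$, the value $f(z'')>t$ is taken on $B(x,R)$. This contradicts the choice of $z$. The symmetric statement follows by considering $-f$. ∎

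**Proof of Proposition 2.4.** If $f=\psi\circ h$ as stated, then $f(x)$ determines $h(x)$, and hence $f(B(x,r))$. So $f$ is reducible.

Conversely, Lemma 2.2 gives $(P_r)$ for all $r$, with $\kappa=1$. We can thus define maps $\phi_{\pm r}$ on $J=f(\mathbb R^d)$ by

$$f(B(x,r))=[\phi_{-r}(f(x)),\ \phi_r(f(x))].$$

Each $\phi_r$ is nondecreasing. Indeed, let $f(x)=s<s'$, and let $z$ maximize $f$ on $B(x,r)$. If $f(z)\le s'$, then $\phi_r(s)\le s'\le\phi_r(s')$. Otherwise the segment $[x,z]$ contains a point of level $s'$ within distance $r$ of $z$, and again $\phi_r(s)\le\phi_r(s')$. The same argument applies to $\phi_{-r}$.

A ball of radius $r+r'$ is the union of the $r'$-balls centered in the concentric $r$-ball. With monotonicity, this gives $\phi_{a+b}=\phi_a\circ\phi_b$ when $a$ and $b$ have the same sign. Lemma 2.3 gives $\phi_{-r}\circ\phi_r=\phi_r\circ\phi_{-r}=\mathrm{id}$. So $(\phi_t)_{t\in\mathbb R}$ is a group.

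The function $\psi(t)=\phi_t(f(0))$ is continuous, nondecreasing and onto $J$. If $\psi(t)=\psi(t+r)$ with $r>0$, this value is fixed by every $\phi_{kr}$, so it is a global maximum of $f$. As $f$ has none, $\psi$ is strictly increasing. Since $\phi_{\pm r}(\psi(t))=\psi(t\pm r)$, the function $h=\psi^{-1}\circ f$ has the required property. ∎

### A.2 Proof of Theorem 3.1: rigidity

By Lemma 2.2, $(P_{k\delta})$ holds for all $k\ge1$, with $\kappa=1$.

**Step 1: if the supremum is not attained, sublevel sets are convex.** Fix $x$. Lemma 2.3 gives vectors $e_k$ with $\|e_k\|\le1$ such that $f\ge f(x)$ on $B(x+k\delta e_k,k\delta)$. Pass to a subsequence with $e_k\to e$.

If $\|e\|<1$, these balls eventually contain any given point, so $f\ge f(x)$ everywhere.

If $\|e\|=1$, let $w$ be the gradient of the norm at $e$, and let $\langle w,v\rangle>0$. Then $\|e-tv\|<1$ for some $t>0$, so $\|e_k-tv\|\le1$ for large $k$. By convexity, $\|e_k-v/(k\delta)\|\le1$ for large $k$, which means that $x+v$ lies in the $k$-th ball. By continuity, $f\ge f(x)$ on the closed half-space $\{x+v:\langle w,v\rangle\ge0\}$.

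Every set $\{f\ge t\}$ is thus a union of half-spaces. Hence the sets $\{f<t\}$ are convex, and so are the sets $\{f\le t\}$.

**Step 2: case (a).** Apply Step 1 to $f$ and $-f$. For each $t$ in the range of $f$, the set $\{f\le t\}$ and its complement are convex and nonempty. So $\{f\le t\}$ is a closed half-space. Nested half-spaces have the same outer normal $w$, which proves (a).

**Step 3: cases (b) and (c).** Suppose $C=\arg\min f$ is nonempty. The interval $f(B(c,k\delta))=[\min f,t_k]$ does not depend on $c\in C$, and $t_k\uparrow\sup f$. We claim that

$$\{f\le t_k\}=C+B(0,k\delta).\tag{3}$$

The inclusion $\supseteq$ is clear. If $f(x)\le t_k$, some $x'\in B(c,k\delta)$ has $f(x')=f(x)$. The ball $B(x',k\delta)$ meets $C$, so $B(x,k\delta)$ does too, by $(P_{k\delta})$. This proves (3), and with Step 1 it proves (b).

If the supremum is also attained, then $t_k=\max f$ for some $k$. By (3), every point is within $k\delta$ of $C$. So (c) holds with $R=2k\delta$.

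**Step 4: case (d).** Some cell of the arrangement contains a translate of an open cone. If $f$ is bounded, it is constant on that cell, which contains arbitrarily large balls. In case (c), $f$ is therefore constant. Neither this argument nor the proof of (c) uses smoothness.

In case (b), the set $P=C+B(0,\delta)$ is a convex sublevel set of a piecewise affine function. It is thus a polyhedron, and $P\ne\mathbb R^d$. Each boundary point of $P$ lies on a smooth ball contained in $P$, so it has a unique supporting hyperplane. Hence $P$ has no face of codimension two, and each facet is a whole hyperplane. So $P$ is a half-space or a slab, say with normal $w$.

By (3), every nonempty proper sublevel set lies between $C$ and some $C+B(0,k\delta)$. These closed convex sets therefore all have the same recession cone, which contains $w^\perp$. So $f$ is invariant along $w^\perp$.

**Step 5: the converse.** A non-smooth norm has a unit vector $u$ with two distinct supporting functionals $p$ and $q$. They have dual norm $1$ and satisfy $\langle p,u\rangle=\langle q,u\rangle=1$, so they are linearly independent. The function $f(x)=\max(\langle p,x\rangle,\langle q,x\rangle)$ is a two-layer ReLU network and is not a function of one linear feature. It is $1$-Lipschitz and satisfies $f(x+tu)=f(x)+t$. Hence it is unsaturated, and $f(B(x,r))=[f(x)-r,f(x)+r]$. ∎

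### A.3 Proof of Theorem 3.2: stability

Write $\omega=\omega(\varepsilon)>0$. If $p,q$ lie in the dual unit ball and $\|p+q\|_*=2-2\varepsilon'$, then

$$\|p-q\|_*\le\omega\cdot\max(1,\varepsilon'/\varepsilon).\tag{4}$$

For $\varepsilon'\le\varepsilon$ this is the definition. Otherwise, let $\lambda=\varepsilon/\varepsilon'$, and let $e$ be the dual unit vector in the direction of $p+q$ (any dual unit vector if $p+q=0$). The sum of $\lambda p+(1-\lambda)e$ and $\lambda q+(1-\lambda)e$ has norm $2-2\varepsilon$, so $\lambda\|p-q\|_*\le\omega$.

**Upper bound.** The convex set $Q=\mathrm{conv}(S)+B(0,\delta)$ has diameter at most $\Delta=D+2\delta$. If $f>0$ on all of $Q$, or $f\le0$ on all of $Q$, take $b$ large with the appropriate sign. Otherwise $Q$ contains a boundary point of $\{f>0\}$. Translate so that this point is $0$, and note that $f(0)=0$. Put

$$R=\frac{\Delta\omega}{2\varepsilon},\qquad\rho=\frac R{\kappa^2},\qquad\text{so that}\quad R-\rho\le2\varepsilon R.$$

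Property $(P_r)$ holds for all $r$. Lemma 2.3 at $0$ gives $z_-$ with $\|z_-\|\le R$ and $f\le0$ on $B(z_-,\rho)$. Apply the lemma also at points of $\{f>0\}$ tending to $0$, and take a limit point of the centers. This gives $z_+$ with $\|z_+\|\le R$ and $f>0$ on the interior of $B(z_+,\rho)$.

It follows that $\|z_+-z_-\|\ge2\rho$. Choose $w$ with $\|w\|_*=1$ and $\langle w,z_+-z_-\rangle\ge2\rho$. Then

$$\langle w,z_+\rangle\ge2\rho-R,\qquad\langle-w,z_-\rangle\ge2\rho-R.$$

Let $x\in Q$ satisfy $f(x)\le0$. Then $\|z_+-x\|\ge\rho$, so $\langle p,z_+-x\rangle\ge\rho$ for some $p$ with $\|p\|_*=1$. Write $\|w+p\|_*=2-2\varepsilon'$. Using (4) and $\Delta\omega=2\varepsilon R$,

$$\begin{aligned}\rho+\langle w,z_++x\rangle&\le\langle w+p,z_+\rangle+\langle w-p,x\rangle\\&\le(2-2\varepsilon')R+2R\max(\varepsilon,\varepsilon')\ \le\ 2R+2\varepsilon R.\end{aligned}$$

Therefore

$$\langle w,x\rangle\le3(R-\rho)+2\varepsilon R\le8\varepsilon R=4\Delta\omega.$$

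The same computation with $(z_-,-w)$ gives $\langle w,x\rangle\ge-4\Delta\omega$ whenever $x\in Q$ and $f(x)>0$.

Let $g=\langle w,\cdot\rangle$. If $x\in S$ and $yf>0$ on $B(x,\delta)$, then $yg\ge-4\Delta\omega$ on this ball. The minimum of $yg$ on the ball is $yg(x)-\delta$, which gives the claim.

**Sharpness.** Nordlander (1960) proved that, in dimension at least two, no norm has a larger modulus of convexity than the Euclidean one. In our notation, $\omega\ge2\sqrt{2\varepsilon-\varepsilon^2}$, which is at least $4\varepsilon$ for $\varepsilon\le1/4$.

Let $p,q$ attain $\omega$, and put $f(x)=\max(\langle p,x\rangle,\langle q,x\rangle)$. Let $u$ be a unit vector with $\langle p+q,u\rangle=\|p+q\|_*$. Both $\langle p,u\rangle$ and $\langle q,u\rangle$ lie in $[1-2\varepsilon,1]$. So $f$ is $1$-Lipschitz and has slope at least $1-2\varepsilon$ along $u$. It is unsaturated, and it satisfies every $(P_r)$ with $\kappa=1/(1-2\varepsilon)\le1+4\varepsilon$.

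Let $v_0$ be a unit vector with $\langle p-q,v_0\rangle=\omega$. Choose $\beta\in[-1,1]$ so that $v=v_0-\beta u$ satisfies $\langle p+q,v\rangle=0$. Then $\|v\|\le2$ and $\langle p-q,v\rangle\ge\omega-2\varepsilon\ge\omega/2$, so $f(\pm v)\ge\omega/4$. With $a=-\omega u/8$,

$$f(a)\le-\omega/16,\qquad f(a\pm v)\ge\omega/8.$$

The collinear points $a-v,\ a,\ a+v$, labeled $+,-,+$, have the stated properties. Finally, (4) gives $\omega(4\varepsilon)\le4\omega(\varepsilon)$, so the change of tolerance costs only a constant. ∎

### A.4 Proof of Theorem 3.3: several classes

Consider two adjacent cells $C_1,C_2$ whose common wall meets $\mathcal X$. By continuity, their Jacobians satisfy $J_2=J_1+a\nu^\top$, where $\nu$ is a normal pointing into $C_2$ and the entries of $a$ sum to zero.

**Claim.** *If $a\ne0$, then $\nu$ lies in the row space of $J_1$.*

The claim and its mirror image show that $J_1$ and $J_2$ have the same row space. Any two cells meeting $\mathcal X$ are joined by a chain of such walls, as one sees by following a generic segment. So all Jacobians on $\mathcal X$ share one row space, of dimension at most $K-1$. Since $\mathcal X$ is convex, the theorem follows.

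**Sliding along a fiber.** Suppose the claim fails. Then there is $v$ with $J_1v=0$ and $\langle\nu,v\rangle=1$. Let $g$ be the affine map that agrees with $f$ on $C_1$. Write $\pi(x)$ for the softmax of $g(x)$, and put $c_y(x)=\langle a,\pi(x)-e_y\rangle$.

Each $c_y$ is analytic and invariant along $v$. We can thus choose $x_0\in\mathcal X$ in the relative interior of the wall such that each $c_y$ is either nonzero at $x_0$ or identically zero on $\mathbb R^d$. For small $\tau$,

$$f(x_0+\tau)=g(x_0+\tau)+a\,\langle\nu,\tau\rangle_+.$$

For some $t_0>0$, the points $x_0-tv$ with $0<t\le t_0$ lie in $C_1\cap\mathcal X$ and have the same output. For all small $\delta$ they therefore have the same adversarial loss, and $B(x_0-t_0v,\delta)\subset C_1$. Letting $t\to0$ gives, for all $y$ and all small $\delta$,

$$\max_{\|\tau\|\le\delta}\ell(y,f(x_0+\tau))=\max_{\|\tau\|\le\delta}\ell(y,g(x_0+\tau)).\tag{5}$$

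**First-order conditions.** Evaluate $\pi$ and $c_y$ at $x_0$, and put $p_y=J_1^\top(\pi-e_y)$. Then

$$\sum_y\pi_yp_y=0,\qquad\sum_y\pi_yc_y=0.\tag{6}$$

The vector $a$ is not constant, so the $c_y$ are not all zero. Hence some $c_y$ is positive. Differentiating (5) at $\delta=0$ gives

$$\max_{\|\tau\|\le1}\big[\langle p_y,\tau\rangle+c_y\langle\nu,\tau\rangle_+\big]=\|p_y\|_*.$$

The bracket is the maximum of $\langle p_y,\tau\rangle$ and $\langle p_y+c_y\nu,\tau\rangle$ if $c_y>0$, and their minimum if $c_y<0$. Consequently,

$$\begin{aligned}c_y>0&\ \Longrightarrow\ \|p_y+c_y\nu\|_*\le\|p_y\|_*,\\ c_y<0&\ \Longrightarrow\ \|p_y+sc_y\nu\|_*\ge\|p_y\|_*\quad\text{for all }s\in[0,1].\end{aligned}\tag{7}$$

**Two classes, smooth norm.** Say $c_1>0$. By (6), the pair $(p_2,c_2)$ is a negative multiple of $(p_1,c_1)$. By (7) and convexity, $s\mapsto\|p_1+sc_1\nu\|_*$ is constant on $[0,1]$. This contradicts strict convexity of the dual norm.

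**Euclidean norm.** By (7), we have $\langle p_y,\nu\rangle<0$ if $c_y>0$, and $\langle p_y,\nu\rangle\le0$ if $c_y<0$.

Suppose $c_y=0$, so that $c_y$ vanishes identically. For every $x$, the function $s\mapsto\ell(y,g(x)+sa)$ is strictly convex, with zero derivative at $0$. So $\ell(y,f(x_0+\tau))>\ell(y,g(x_0+\tau))$ for small $\tau$ with $\langle\nu,\tau\rangle>0$. Every maximizer $\tau_\delta$ on the right of (5) must therefore satisfy $\langle\nu,\tau_\delta\rangle\le0$. If $p_y\ne0$, then $\tau_\delta/\delta\to p_y/\|p_y\|_2$. Hence $\langle p_y,\nu\rangle\le0$ in this case too.

Summing over labels gives $\sum_y\pi_y\langle p_y,\nu\rangle<0$, which contradicts (6). ∎

### A.5 Proof of Theorem 4.2: expressivity

We first show that two-layer networks can approximate a topical function while remaining topical on the whole space. The integral representation and the sampling step follow Ongie et al. (2020) and Barron (1993).

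**Lemma A.1.** *Let $T:\mathbb R^q\to\mathbb R$ be topical, $Q$ compact and $\eta>0$. Some topical two-layer ReLU network is within $\eta$ of $T$ on $Q$.*

*Proof.* The case $q=1$ is trivial. For $q\ge2$, let $\bar x$ be the mean of the coordinates of $x$, and let $\Pi$ be the orthogonal projection onto $V=\mathbf 1^\perp$. The topical functions are exactly the functions $\bar x+g(\Pi x)$ with $g$ Lipschitz on $V$ and

$$\nabla g\in G:=\{p\in V:\ p_i\ge-1/q\text{ for all }i\}\quad\text{almost everywhere}.$$

The set $G$ is a compact convex neighborhood of $0$ in $V$.

Start from the function $g$ associated with $T$, and multiply it by $1-\beta$ for a small $\beta>0$. Clip the result to $[-\chi,\chi]$, where $\chi(v)=(A-\beta'\|v\|_2)_+$. Here $\beta'$ is small enough that $\pm\nabla\chi\in(1-\beta)G$, and $A$ is large enough that nothing changes on $\Pi Q$. Then mollify. We obtain $g\in C_c^\infty(V)$ with $\nabla g\in(1-\beta)G$, within $\eta/2$ of the original on $\Pi Q$.

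Fourier inversion in polar coordinates gives, with $w$ ranging over the unit sphere of $V$,

$$g(v)=\int g_w(\langle w,v\rangle)\,dw,\qquad g_w(t)=c_q\int_{\mathbb R}\hat g(rw)\,|r|^{q-2}e^{irt}\,dr.$$

Each $g_w$ is real. The function $r^2|r|^{q-2}\hat g(rw)$ and its first two derivatives are integrable, uniformly in $w$. Hence $|g_w''(t)|\le C/(1+t^2)$. Also $g_w'(-\infty)=0$, by the Riemann–Lebesgue lemma. Therefore

$$\nabla g(v)=\iint w\,\mathbf 1[\langle w,v\rangle>b]\,g_w''(b)\,db\,dw,$$

which is an integral against a finite signed measure.

Sample $(w_i,b_i)$ from the normalized absolute value of this measure. As $v$ varies, the sets $\{(w,b):\langle w,v\rangle>b\}$ form a VC class. The uniform law of large numbers then gives networks

$$N(v)=a_0+\sum_ia_i(\langle w_i,v\rangle-b_i)_+$$

with $N(0)=g(0)$ and $\|\nabla N-\nabla g\|_{L^\infty(V)}$ arbitrarily small. Once it is small enough, $\nabla N\in(1-\beta)G+\beta G=G$ almost everywhere, and $|N-g|\le\eta/2$ on $\Pi Q$. Take $\bar x+N(\Pi x)$, writing $\bar x=(\bar x)_+-(-\bar x)_+$. ∎

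**Proof of Theorem 4.2.** Put $r=\delta+\gamma$. Call $x\in S$ *safe with label $y$* if $H$ predicts $y$ under every $(r,k)$-attack on $x$. Safe points in the same one of the $n$ sets have the same label, because they are within $\gamma$ of each other. From each set that contains a safe point, choose one as a *prototype*.

Two prototypes with different labels differ by more than $2r$ in more than $2k$ coordinates. Otherwise, each could overwrite at most $k$ of those coordinates and move to the midpoint in the others, and the two attacks would reach the same point.

Give the classes distinct codes $c_y\in\{\pm1\}^m$. Let $A_j^\pm$ be the set of prototypes whose code has $j$-th entry $\pm1$. For $a\in A_j^+$ and $b\in A_j^-$, call a coordinate $i$ a *witness* for $(j,a,b)$ if

$$i\in I_j\qquad\text{and}\qquad u_i(a_i-b_i)>2r.$$

Each coordinate in which $a$ and $b$ differ by more than $2r$ is a witness with probability $1/(2m)$, independently of the others. So a given triple has no witness with probability at most

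$$(1-1/(2m))^{2k}\le e^{-k/m}\le\frac1{mn^2}.$$

There are at most $mn^2/4$ triples. Some block is empty with probability at most $me^{-d/m}\le1/n^2\le1/4$. Hence, with probability at least $1/2$, all blocks are nonempty and every triple has a witness.

On this event, choose $r'>r$ such that every triple has a witness with $u_i(a_i-b_i)\ge2r'$. Define

$$h_j(x)=r'+\max_{a\in A_j^+}\ \min_{i\in I_j}\ u_i(x_i-a_i).$$

If $A_j^+$ is empty, use $\min_{i\in I_j}u_ix_i$ minus a large constant instead. Each $h_j$ is topical in the signed coordinates of its block. It is at least $r'$ on $A_j^+$, and the witnesses show that it is at most $-r'$ on $A_j^-$.

Let $x$ be safe with label $y$. It lies within $\gamma$ of a prototype with that label, and each $h_j$ is $1$-Lipschitz. So, throughout $B(x,\delta)$,

$$c_{y,j}\,h_j\ \ge\ r'-r>0\qquad\text{for all }j.$$

Let $W$ have the codes as its rows. The signs of $h$ equal $c_y$ on $B(x,\delta)$, so $y$ is the unique largest logit of $Wh$ there.

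For the two-layer version, apply Lemma A.1 to each $h_j$ with $\eta<r'-r$, on a compact set containing $S+B(0,\delta)$. The signs are unchanged, and $Wh$ is then a two-layer ReLU network. ∎

### A.6 Proofs of Proposition 4.3 and Theorem 4.4: converses for ℓ∞

**Proof of Proposition 4.3.** Let $j=2k+1$. Label the origin $-1$, and label the points of $\{\pm3\delta\}^j\times\{0\}^{d-j}$ with $+1$. Add a copy with reversed labels, translated by $9\delta$ in each of the first $j$ coordinates. There are $2(2^j+1)=4^{k+1}+2$ points.

Points with opposite labels differ by at least $3\delta$ in each of $2k+1$ coordinates. Their $(\delta,k)$-attacks never meet, so some classifier withstands them all.

Let $f$ be a binary ReLU network that is reducible at some radius. If it attains both extrema, it is constant by Step 4 of Appendix A.2, and so it makes an error.

If it does not attain its infimum, Lemma 2.3 gives a cube of radius at least $3\delta$ that contains the origin and on which $f\le f(0)$. This cube contains one of the positive points around the origin. That point and the origin cannot both be classified correctly. If $f$ does not attain its supremum, the same argument applies to the translated copy. ∎

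**Proof of Theorem 4.4.** If (2) holds, then $h$ is $1$-Lipschitz, $h(a+ru)=h(a)+r$ and $h(a-rv)=h(a)-r$ for $r\ge0$. So $f$ is reducible by Proposition 2.4.

Conversely, take $h$ from Proposition 2.4. It is $1$-Lipschitz. Fix $a$, and choose $z_R\in B(a,R)$ with $h(z_R)=h(a)+R$. Along a sequence $R\to\infty$, a single sign vector $u$ satisfies $u_i(z_R-a)_i\in[0,R]$ for all $i$. For fixed $x$ and large $R$, this implies

$$\|z_R-x\|_\infty\le R-\min_iu_i(x_i-a_i).$$

Since $h(x)\ge h(z_R)-\|z_R-x\|_\infty$, the lower bound in (2) follows. The upper bound follows by considering $-h$.

Now let $f$ be real-analytic. For each $a$, with its sign vector $u$, we have

$$f(a+tu)=\psi(h(a)+t)\qquad\text{for }t\ge0.$$

As $h$ is onto $\mathbb R$, the function $\psi$ is analytic on $\mathbb R$. The identity therefore extends to all real $t$. So the finitely many closed sets

$$E_u=\{a:\ h(a+tu)=h(a)+t\ \text{ for all }t\in\mathbb R\}$$

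cover $\mathbb R^d$. One of them has nonempty interior $O$, and $O$ is invariant under translation along $u$.

We show that $O$ is closed. Let $a\in\overline O\subseteq E_u$. After translating $a$ along $u$, we may assume $\psi'(h(a))\ne0$. Then $h=\psi^{-1}\circ f$ is analytic on an open ball $U$ around $a$. Its derivative along $u$ equals $1$ on $U\cap O$, and hence on $U$. For $x\in U$, the identity $f(x+tu)=\psi(h(x)+t)$ thus holds for small $t$, and by analyticity for all $t$. So $U\subseteq E_u$ and $a\in O$.

By connectedness, $O=\mathbb R^d$, so $h(x+tu)=h(x)+t$ everywhere. It remains to check monotonicity. Suppose $u_i(x_i'-x_i)\ge0$ for all $i$, and put $t=\|x'-x\|_\infty$. Then $\|x+tu-x'\|_\infty\le t$, and hence

$$h(x')\ge h(x+tu)-t=h(x).$$

Thus $h$ is a topical function of $(u_ix_i)_i$. ∎
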